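\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\usepackage{geometry}
\title{How Much Noise Can Path Sampling Remove?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\begin{document}
\maketitle

\begin{abstract}
Path-sampled integrated gradients (PS-IG) has lower variance than integrated gradients (IG) under white gradient noise, but it also shrinks the signal. We ask how much variance reduction survives when the shrinkage is undone, the noise is correlated, and the sampling distribution is chosen optimally. For every stationary noise with nonnegative covariance, the calibrated variance is at least $3/4$ of that of IG. The bound rises to $8/9$ if the covariance is nonincreasing, or if no baseline lies in the first quarter of the path. In the latter case $8/9$ is sharp. For log-concave covariances we find the optimum exactly: it is a blend of IG and gradient$\times$input. For convex covariances the sharp constant is $0.9223\ldots$. When the noise is the gradient of a random field that is isotropic in every dimension, the sharp constant is $1/2$, and the lower bound returns to nearly $8/9$ for features that carry a small share of the displacement.
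\end{abstract}

\section{Introduction}

Feature attribution methods explain a prediction of a neural network by assigning a score to each input coordinate. Integrated gradients (IG) \cite{sundararajan} obtains these scores by averaging the gradient over the segment from a baseline to the input. Gradients of deep networks fluctuate strongly \cite{balduzzi}, and the average inherits part of this noise.

Several variants of IG change the way the average is taken. Expected gradients \cite{erion} draws baselines from the data. Path-weighted integrated gradients (PWIG) \cite{pwig} places a fixed weight on the segment, and entropy-regularized IG \cite{myana} adapts the weight to the observed gradients. Kamalov, Thabtah, Sivaraj and Abdelhamid \cite{psig} introduced path-sampled integrated gradients (PS-IG), which draws the baseline from the segment itself. They showed that PS-IG is PWIG with a \emph{monotone} weight, and that uniform sampling multiplies the variance by $1/3$ under white noise. However, uniform sampling also halves every attribution of a linear model. At equal scale, the factor $1/3$ becomes $4/3$.

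In this paper, we ask whether path sampling can reduce noise at equal scale, and by how much. Under correlated noise it can, but the gain is bounded by universal constants. Let $\rho$ be the ratio of the calibrated PS-IG variance to the IG variance. We prove the following bounds, the first four of which concern nonnegative stationary covariances.

\begin{center}
\begin{tabular}{l l l l}
\hline
Noise & Baselines & Bound on $\rho$ & Result\\
\hline
Any nonnegative covariance & last $3/4$ of the path & $8/9$, sharp & Corollary \ref{cor:sharp}\\
Any nonnegative covariance & arbitrary & $3/4$ & Theorem \ref{thm:all}\\
Nonincreasing covariance & arbitrary & $8/9$ & Theorem \ref{thm:mono}\\
Convex nonincreasing covariance & arbitrary & $0.9223\ldots$, sharp & Corollary \ref{cor:convex}\\
Gradient of an isotropic field & arbitrary & $1/2$, sharp & Theorem \ref{thm:field}\\
\hline
\end{tabular}
\end{center}

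In statistical terms, these results bound the efficiency of the sample mean against all monotone weighted means. The comparison with unrestricted weights is classical and mostly asymptotic \cite{adenstedt,samarov}; see \cite{ginovyan} for a recent survey. The closest work on a fixed interval is that of H\'ajek \cite{hajek}, who treated convex covariances by decomposing them into elementary ones. We borrow this device. Our first two bounds, however, need no assumption on the shape of the covariance, and we show that they fail without monotonicity of the weight.

Those two bounds are also inequalities for nonnegative positive definite functions. Gorbachev and Tikhonov \cite{gorbachev} and Efimov, Ga\'al and R\'ev\'esz \cite{efimov} compared the integrals of such functions over two given sets, and Ga\'al and R\'ev\'esz \cite{gaal} developed the duality theory. We use the Dirac comb example of \cite{efimov}. The new difficulty is to treat all monotone weights at once. We do so with a lower bound on their Fourier transforms, a band-limited majorant of Beurling--Selberg type \cite{vaaler}, and a differential inequality in the length of the path.

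\section{Background}

Let $F:\mathbb{R}^n\to\mathbb{R}$ be continuously differentiable, let $x$ be an input and $x'$ a baseline, and put $\gamma(\alpha)=x'+\alpha(x-x')$.

\begin{definition}\cite{sundararajan,psig}
The \textit{integrated gradients} attribution of feature $i$ is
\[
IG_i(x;x')=(x_i-x_i')\int_0^1\partial_iF(\gamma(\alpha))\,d\alpha .
\]
For a probability distribution $P$ on $[0,1)$, the \textit{path-sampled} attribution is
\[
PSIG_i(x;x';P)=\mathbb{E}_{s\sim P}\big[IG_i(x;\gamma(s))\big].
\]
\end{definition}

Let $G$ be the distribution function of $P$. Since $IG_i(x;\gamma(s))=(x_i-x_i')\int_s^1\partial_iF(\gamma(\alpha))\,d\alpha$, Fubini's theorem gives the identity of \cite{psig}:
\begin{equation}\label{eq:cdf}
PSIG_i(x;x';P)=(x_i-x_i')\int_0^1G(\alpha)\,\partial_iF(\gamma(\alpha))\,d\alpha .
\end{equation}

Fix a feature with $x_i\ne x_i'$. As in \cite{psig}, we model its path gradient as a deterministic signal plus centered noise. We take the noise to be the restriction of a weakly stationary process on $\mathbb{R}$. Throughout, a \textit{covariance} is a real, continuous, positive definite function $k$ on $\mathbb{R}$ with $k(0)>0$. White noise is a limiting case. Define
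\[
Q(f,g)=\iint f(t)g(t')k(t-t')\,dt\,dt',\qquad Q(f)=Q(f,f),
\]
with the same notation for finite measures, and put
\[
V(L)=Q(\mathbf 1_{[0,L]})=\int_{\mathbb{R}}(L-|t|)_+\,k(t)\,dt .
\]
Then $V'(L)=\int_{-L}^Lk$. If $k\ge0$, then $V$ is convex, and $V(L),V'(L)>0$ for $L>0$. By Bochner's theorem, $k(t)=\int e^{\mathrm{i}\theta t}d\mu(\theta)$ for a finite positive measure $\mu$. Writing $\widehat f(\theta)=\int f(t)e^{\mathrm{i}\theta t}dt$, we have for real integrable $f$
\begin{equation}\label{eq:bochner}
Q(f)=\int|\widehat f\,|^2\,d\mu,\qquad \int fk\,dt=\int\widehat f\,d\mu .
\end{equation}

\section{Calibrated Path-Sampled Integrated Gradients}

Let $T=1-s$ with $s\sim P$, and let $m=\mathbb{E}T=\int_0^1G$. For affine $F$, identity \eqref{eq:cdf} gives $PSIG_i=m\,IG_i$. Exactly one rescaling therefore makes PS-IG agree with IG on affine models.

\begin{definition}
The \textit{calibrated} PS-IG attribution is $PSIG_i/m$. When $V(1)>0$, the \textit{calibrated variance ratio} is
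\[
\rho(P,k)=\frac{\operatorname{Var}(PSIG_i/m)}{\operatorname{Var}(IG_i)} .
\]
\end{definition}

We measure position from the input, so that $t=1-\alpha$. Then
\begin{equation}\label{eq:rho}
\rho(P,k)=\frac{Q(w)}{V(1)},\qquad w(t)=\frac{\mathbb{P}(T\ge t)}{m}\quad(0\le t\le1).
\end{equation}
Let $\mathcal W_L$ be the set of bounded nonincreasing probability densities on $[0,L]$, extended by zero. Up to null sets, the weights in \eqref{eq:rho} are exactly the members of $\mathcal W_1$. By the layer-cake formula, each $w\in\mathcal W_L$ is a mixture of the uniform densities $u_\tau=\tau^{-1}\mathbf 1_{[0,\tau]}$ with $0<\tau\le L$.

Under white noise $\rho=\int w^2\ge1$, so no sampling distribution helps. Symmetric distributions do not help under any stationary noise.

\begin{proposition}[Symmetric sampling]\label{prop:sym}
If $P$ is symmetric about $1/2$, then $\rho(P,k)\ge1$. If $P$ is uniform and $k\ge0$, then $1\le\rho(P,k)\le4/3$.
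\end{proposition}

\begin{proof}
For symmetric $P$, the function $w-u_1$ is odd about $1/2$, while $u_1$ is even. Hence $Q(u_1,w-u_1)=0$ and $Q(w)=V(1)+Q(w-u_1)\ge V(1)$. For uniform $P$ we have $w(t)=2(1-t)$. Its autocorrelation at lag $t\in[0,1]$ is $\frac23(1-t)^2(2+t)\le\frac43(1-t)$. Integrating against $k\ge0$ gives the upper bound.
\end{proof}

\subsection{A Sharp Bound for Positively Correlated Noise}

We first show that a monotone weight cannot suppress low frequencies. For $0<\theta<2\pi$, put
\[
\beta(\theta)=\frac{\theta-\sin\theta}{1-\cos\theta},\qquad M(\theta)=\frac1{1+\beta(\theta)^2}.
\]

\begin{lemma}\label{lem:fourier}
The function $M$ is decreasing, and $|\widehat w(\theta)|^2\ge M(\theta)$ for all $w\in\mathcal W_1$ and $0<\theta<2\pi$.
\end{lemma}

\begin{proof}
With $z=\theta/2$, we have $(1-\cos\theta)^2\beta'(\theta)=4\sin z\,(\sin z-z\cos z)>0$. So $\beta$ is positive and increasing. For $0<\tau\le1$ and $y=\theta\tau$,
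\[
\operatorname{Re}\widehat u_\tau(\theta)+\beta(\theta)\operatorname{Im}\widehat u_\tau(\theta)
=\frac{\sin y+\beta(\theta)(1-\cos y)}{y}\ge\frac{\sin y+\beta(y)(1-\cos y)}y=1 .
\]
Averaging over $\tau$ gives $\operatorname{Re}\widehat w+\beta\operatorname{Im}\widehat w\ge1$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

Next, we need a function whose transform lies below $M$ and which itself lies above a triangle. We use the squared transform of the Hann window:
\[
H(t)=\frac23\,h(t)^2,\qquad
h(t)=\frac1{2\pi}\int_{-\pi}^{\pi}(1+\cos\omega)e^{\mathrm{i}\omega t}d\omega
=\frac{\sin\pi t}{\pi t(1-t^2)}=\prod_{j\ge2}\Big(1-\frac{t^2}{j^2}\Big).
\]
Convolving the window with itself shows that $\widehat H$ is even, vanishes for $|\theta|\ge2\pi$, and satisfies
\[
\widehat H(\theta)=\frac{(2\pi-\theta)(2+\cos\theta)+3\sin\theta}{6\pi}\qquad(0\le\theta\le2\pi).
\]

\begin{lemma}\label{lem:H}
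{\rm(a)} $H(t)\ge\frac12\big(\frac43-|t|\big)_+$ for all real $t$.
{\rm(b)} $\widehat H(\theta)\le M(\theta)$ for $0<\theta<2\pi$.
\end{lemma}

\begin{proof}
(a) It suffices to show that $f(t)=2\log h(t)-\log(1-3t/4)$ is nonnegative on $[0,4/3)$. Since $h(0)=1$ and $h(1)=1/2$, we have $f(0)=f(1)=0$. The product formula gives
\[
\psi(t):=(4-3t)f'(t)=3-4\sum_{j\ge2}\frac{t(4-3t)}{j^2-t^2}.
\]
Each summand equals $3-\frac{3j-4}{2(j-t)}-\frac{3j+4}{2(j+t)}$ and is strictly concave, so $\psi$ is strictly convex. We have $\psi(1)=0$ because $\sum_{j\ge2}(j^2-1)^{-1}=3/4$. Rolle's theorem gives a second zero $t_0\in(0,1)$. Therefore $f$ increases on $[0,t_0]$, decreases on $[t_0,1]$, and increases on $[1,4/3)$. It follows that $f\ge0$.

(b) Put $z=\theta/2$, $S=\sin^2z$, and
\[
J(y)=y-\sin y\cos y-\tfrac23\,y\sin^2y .
\]
Then $J(0)=0$ and $J'(y)=\frac43\sin y\,(\sin y-y\cos y)\ge0$ on $[0,\pi]$. Direct substitution gives
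\[
\widehat H(\theta)=\frac{J(\pi-z)}\pi=1-\frac23S-\frac{J(z)}\pi,\qquad
M(\theta)=\frac{S^2}{z^2-z\sin2z+S}.
\]
In particular, $\widehat H$ is decreasing on $[0,2\pi]$. We consider three ranges.

If $\theta\le1.75$, then $S\le3/5$. Also
\[
S\beta(\theta)=\int_0^z2\sin^2y\,dy\le\frac1{\cos z}\int_0^z2\sin^2y\cos y\,dy=\frac23S\tan z .
\]
Hence $M(\theta)\ge1-\frac{4S}{9-5S}\ge1-\frac23S\ge\widehat H(\theta)$.

If $1.75\le\theta\le\pi$, we use the monotonicity of both functions together with four evaluations:
\[
\begin{aligned}
\widehat H(1.75)&<0.595<M(2.1),&\qquad \widehat H(2.1)&<0.47<M(2.5),\\
\widehat H(2.5)&<0.34<M(2.9),& \widehat H(2.9)&<0.25<M(\pi).
\end{aligned}
\]

If $\pi<\theta<2\pi$, let $y=\pi-z\in(0,\pi/2)$. Since $\tan y\ge y+y^3/3$ and $S=\sin^2y\le y^2$,
\[
J(y)-\tfrac13yS^2=\cos^2y\,\big[y(1+S/3)-\tan y\big]\le0 .
\]
Moreover,
\[
y\,(z^2-z\sin2z+S)\le(\pi-z)(z^2+z+1)\le\frac{4\pi^3}{27}+\frac{\pi^2}4+\frac\pi2<3\pi .
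\]
Together these give $\widehat H(\theta)\le yS^2/(3\pi)\le M(\theta)$.
\end{proof}

\begin{theorem}\label{thm:main}
For every nonnegative covariance $k$, every $L>0$ and every $w\in\mathcal W_L$,
\[
Q(w)\ge\frac{V(4L/3)}{2L^2}=\frac89\,Q(u_{4L/3}).
\]
\end{theorem}

\begin{proof}
Replacing $k(t)$ by $k(Lt)$ and $w(t)$ by $Lw(Lt)$, we may assume $L=1$. Lemmas \ref{lem:fourier} and \ref{lem:H}(b) show that $|\widehat w|^2\ge\widehat H$ on all of $\mathbb{R}$. By \eqref{eq:bochner}, Lemma \ref{lem:H}(a) and $k\ge0$,
\[
Q(w)\ge\int\widehat H\,d\mu=\int Hk\,dt\ge\frac12\int\Big(\frac43-|t|\Big)_+k(t)\,dt=\frac12V(4/3).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:sharp}
If $k\ge0$ and $P$ is concentrated on $[1/4,1)$, then $\rho(P,k)\ge8/9$. The constant is best possible, already for the single baseline $\gamma(1/4)$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} with $L=3/4$. For sharpness, take $k_N(t)=c_N\cos^{2N}(4\pi t/3)$, normalized by $\int_0^{3/4}k_N=1$. These nonnegative covariances converge vaguely to $\sum_{j\in\mathbb{Z}}\delta_{3j/4}$. Thus $V(3/4)\to3/4$ and $V(1)\to3/2$. For $w=u_{3/4}$ we obtain $\rho=\frac{16}9V(3/4)/V(1)\to8/9$.
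\end{proof}

\subsection{Arbitrary Sampling Distributions}

To admit baselines in the first quarter, we control how quickly the smallest variance can fall as the path grows. Define
\[
I(L)=\Big(\inf_{w\in\mathcal W_L}Q(w)\Big)^{-1}.
\]
The next lemma does not use positive definiteness.

\begin{lemma}\label{lem:growth}
Let $k\ge0$ be bounded, even and measurable, and let $0<r\le L$. If $I(r)<\infty$ and $K:=\int_{-r}^rk>0$, then
\[
I(r)\le I(L)\le I(r)+\frac{L-r}{K}.
\]
\end{lemma}

\begin{proof}
The first inequality follows from $\mathcal W_r\subset\mathcal W_L$. For the second, let $r<L$, $w\in\mathcal W_L$ and $a=\int_0^rw$. Since $w$ is nonincreasing and $k\ge0$,
\[
Q(w)-Q(w\mathbf 1_{[0,r]})=2\int_r^Lw(t)\int_0^tw(t')k(t-t')\,dt'\,dt\ge K\int_r^Lw^2 .
\]
Two applications of the Cauchy--Schwarz inequality give
\[
Q(w)\ge\frac{a^2}{I(r)}+\frac{K(1-a)^2}{L-r}\ge\Big(I(r)+\frac{L-r}K\Big)^{-1}.\qedhere
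\]
\end{proof}

\begin{theorem}\label{thm:all}
For every nonnegative covariance $k$ and every $P$, we have $\rho(P,k)\ge3/4$.
\end{theorem}

\begin{proof}
Put
\[
R(L)=\frac{I(L)V(L)}{L^2},\qquad \eta(L)=\frac{LV'(L)}{V(L)}.
\]
We must show that $R(1)\le4/3$. Convexity of $V$ gives $\eta\ge1$ and $V(4L/3)\ge(1+\eta/3)V(L)$. By Theorem \ref{thm:main}, $I$ is finite and
\begin{equation}\label{eq:static}
R\le\frac6{3+\eta}.
\end{equation}
By Lemma \ref{lem:growth}, $I$ is locally Lipschitz on $(0,\infty)$ and $I'\le1/V'$ almost everywhere. So $R$ is locally Lipschitz, and almost everywhere
\begin{equation}\label{eq:dynamic}
\frac{LR'}{R}=\frac{LI'}{I}+\eta-2\le\frac1{R\eta}+\eta-2 .
\end{equation}
Wherever $R>4/3$, inequality \eqref{eq:static} forces $1\le\eta<3/2$. At such points the right side of \eqref{eq:dynamic} is at most
\[
\frac3{4\eta}+\eta-2=\frac{(\eta-\frac12)(\eta-\frac32)}{\eta}<0 .
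\]
Continuity of $k$ at zero gives $R(L)\to1$ as $L\to0$. If $R(1)>4/3$, there is therefore a last $L_0<1$ with $R(L_0)=4/3$. But then $R$ decreases on $[L_0,1]$, a contradiction.
\end{proof}

If correlation falls with distance, the constant $8/9$ holds for all sampling distributions.

\begin{theorem}\label{thm:mono}
If $k$ is nonnegative and nonincreasing on $[0,1]$, then $\rho(P,k)\ge8/9$ for every $P$.
\end{theorem}

\begin{proof}
On $[-1,1]$, the function $k$ is a nonnegative mixture of the kernels $\mathbf 1_{[-r,r]}$ with $0<r\le1$. Both $Q(w)$ and $V(1)$ are linear in $k$, so it suffices to treat one such kernel. It has $I(r)=1$, $K=2r$ and $V(1)=r(2-r)$. Lemma \ref{lem:growth} gives $Q(w)\ge2r/(1+r)$, and hence
\[
\frac{Q(w)}{V(1)}\ge\frac2{(1+r)(2-r)}\ge\frac89 .\qedhere
\]
\end{proof}

\begin{remark}
These bounds do not extend to general PWIG weights. For $k(t)=\cos^2(\pi t/2)$, weights that concentrate equally at the two endpoints give the limiting ratio $\pi^2/(\pi^2+4)<0.72$. Nonnegativity of $k$ is also needed: for $k(t)=\cos(8\pi t/3)$, the baseline $\gamma(1/4)$ gives $\rho=0$.
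\end{remark}

\subsection{Optimal Sampling}

For a class that includes the exponential, Gaussian and triangular covariances, the optimization over $P$ has a closed-form solution.

\begin{theorem}\label{thm:opt}
Let the covariance $k$ be nonnegative, log-concave and nonconstant on $[0,1]$, with $k(0)=1$. Put $\kappa=\int_0^1k$, $v=V(1)$ and $a=(v-\kappa)/(1-2\kappa+v)$. Then $0<a<1$ and
\[
\inf_P\rho(P,k)=1-\frac{(v-\kappa)^2}{v\,(1-2\kappa+v)}<1 .
\]
The infimum is approached by distributions on the two baselines $x'$ and $\gamma(1-\varepsilon)$ as $\varepsilon\to0$. Their calibrated attributions converge to
\[
(1-a)\,IG_i(x;x')+a\,(x_i-x_i')\,\partial_iF(x).
\]
\end{theorem}

\begin{proof}
Since $k$ is log-concave and maximal at zero, it is nonincreasing on $[0,1]$. Thus $\kappa<1$ and $v-\kappa=\int_0^1(1-2t)k(t)\,dt>0$, which gives $0<a<1$. Let $\omega=a\delta_0+(1-a)u_1$, and for $t\in[0,1]$ let
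\[
\varphi(t)=\int k(t-t')\,d\omega(t')=ak(t)+(1-a)\Big(\int_0^tk+\int_0^{1-t}k\Big).
\]
The choice of $a$ gives
\[
\varphi(0)=\int_0^1\varphi=q:=v-\frac{(v-\kappa)^2}{1-2\kappa+v},
\]
and so $Q(\omega)=q$.

A continuous monotone log-concave function is absolutely continuous, so $\varphi$ is absolutely continuous. Almost everywhere on the initial interval where $k>0$,
\[
\frac{\varphi'(t)}{k(t)}=a\,(\log k)'(t)+(1-a)\Big(1-\frac{k(1-t)}{k(t)}\Big),
\]
and the right side is nonincreasing. Beyond that interval, $\varphi'(t)=-(1-a)k(1-t)\le0$. Hence $\varphi$ is first nondecreasing and then nonincreasing. Consequently $\varphi-q$ is first nonnegative and then nonpositive, and its integral is zero. This gives $Q(u_\tau,\omega)=\tau^{-1}\int_0^\tau\varphi\ge q$ for all $\tau\in(0,1]$.

By averaging, $Q(w,\omega)\ge q$ for every $w\in\mathcal W_1$. Since $Q(w-\omega)\ge0$,
\[
Q(w)\ge2Q(w,\omega)-Q(\omega)\ge q .
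\]
The weights $au_\varepsilon+(1-a)u_1$ come from the two stated baselines and converge weakly to $\omega$. This proves the remaining claims.
\end{proof}

\begin{corollary}[Convex covariances]\label{cor:convex}
Over all $P$ and all covariances that are nonnegative, nonincreasing and convex on $[0,1]$,
\[
\inf\rho(P,k)=\min_{0<r\le1}\frac{3(12-7r)}{4(3-r)(3-r^2)}=0.9223\ldots
\]
\end{corollary}

\begin{proof}
On $[-1,1]$, such a covariance is a nonnegative mixture of a constant and the triangular covariances $(1-|t|/r)_+$ with $0<r\le1$. The constant gives $\rho=1$. A triangle has $\kappa=r/2$ and $v=r-r^2/3$, so Theorem \ref{thm:opt} gives the displayed fraction as its optimal ratio. Linearity in $k$ completes the proof.
\end{proof}

\subsection{Noise in the Model}

Gradient noise may itself be the gradient of a random perturbation $N$ of the model. Its component along the path can then be negatively correlated, so a separate argument is needed. We assume that $N$ is centered and
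\begin{equation}\label{eq:field}
\operatorname{Cov}(N(y),N(z))=\int_{(0,\infty)}e^{-\lambda\|y-z\|^2}d\nu(\lambda),\qquad 0<\int(1+\lambda)\,d\nu<\infty,
\end{equation}
for a positive measure $\nu$. Up to an additive constant, Gaussian mixtures are exactly the continuous isotropic covariances that are valid in every dimension \cite{schoenberg}. The moment condition makes $N$ differentiable in mean square.

\begin{theorem}\label{thm:field}
Let the gradient noise be $\partial_iN(\gamma(\alpha))$, and put $e_i=(x_i-x_i')^2/\|x-x'\|^2$. Then, for every $P$,
\[
\rho\ge\frac89-\frac7{18}\,e_i\ge\frac12 .
\]
For $e_i=1$ the constant $1/2$ is best possible.
\end{theorem}

\begin{proof}
Rescale so that $\|x-x'\|=1$. Differentiating \eqref{eq:field} gives $k=(1-e_i)k_\perp+e_ik_\parallel$, where
\[
k_\perp(t)=\int2\lambda e^{-\lambda t^2}d\nu,\qquad k_\parallel(t)=\int2\lambda(1-2\lambda t^2)e^{-\lambda t^2}d\nu .
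\]
We use the same subscripts for $Q$ and $V$. Theorem \ref{thm:mono} gives $Q_\perp(w)\ge\frac89V_\perp(1)$. We claim that $Q_\parallel(w)\ge\frac12V_\parallel(1)$. Granting this, $Q(w)\ge\frac89V(1)-\frac7{18}e_iV_\parallel(1)$. The stated bound follows, because $k_\parallel\le k$ implies $V_\parallel(1)\le V(1)$.

Let $T'$ be an independent copy of $T$, and write $\Gamma_U(\tau,\tau')=U(\tau)+U(\tau')-U(|\tau-\tau'|)$. Polarization gives $2m^2Q_\parallel(w)=\mathbb{E}\,\Gamma_{V_\parallel}(T,T')$. The claim is therefore the case $U=V_\parallel$ of
\begin{equation}\label{eq:gamma}
\mathbb{E}\,\Gamma_U(T,T')\ge m^2U(1).
\end{equation}
Now $V_\parallel(t)=2\int(1-e^{-\lambda t^2})\,d\nu$ is a concave increasing function of $t^2$ that vanishes at zero. On $[0,1]$ it is thus a nonnegative mixture of the functions $U(t)=\min(t^2,r^2)$ with $0<r\le1$. It suffices to prove \eqref{eq:gamma} for these.

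If $\tau,\tau'\le r$, then $\Gamma_U=2\tau\tau'$. If exactly one of them exceeds $r$, then $\Gamma_U\ge0$. If both exceed $r$, put $d=|\tau-\tau'|$. Then
\[
\Gamma_U=r^2\big[1+(1-d^2/r^2)_+\big]\ge r^2(1+r^2)(1-d)\ge r^2(1+r^2)\,\tau\tau' .
\]
Here the first inequality holds at $d=0$ and for $d\ge r$, and follows on $[0,r]$ by concavity. Let $A=\mathbb{E}[T;T\le r]$ and $B=\mathbb{E}[T;T>r]$. By the Cauchy--Schwarz inequality,
\[
\mathbb{E}\,\Gamma_U\ge2A^2+r^2(1+r^2)B^2\ge(A+B)^2\Big(\frac12+\frac1{r^2}-\frac1{1+r^2}\Big)^{-1}\ge m^2r^2,
\]
which is \eqref{eq:gamma}.

For sharpness, take $e_i=1$, $\nu=\delta_\lambda$, and $P$ uniform on $[0,\varepsilon]$. As $\lambda\to\infty$, $V_\parallel(t)\to2$ for every $t>0$. Bounded convergence gives $\rho\to1/(2m^2)$, where $m=1-\varepsilon/2$. Now let $\varepsilon\to0$.
\end{proof}

\section{Numerical Examples}

Table \ref{tab:values} evaluates Theorem \ref{thm:opt} for four covariances. The column for uniform sampling uses the autocorrelation in the proof of Proposition \ref{prop:sym}. All entries come from these formulas, without simulation. Uniform sampling raises the calibrated variance by about $12$--$18\%$, while optimal sampling lowers it by about $5$--$8\%$. The last row places the best constant in Theorem \ref{thm:mono} between $8/9$ and $0.917$.

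\begin{table}[h]
\centering
\caption{Calibrated variance relative to IG, and the optimal weight $a$ on gradient$\times$input.}
\label{tab:values}
\begin{tabular}{l c c c}
\hline
Covariance & Uniform sampling & Optimal sampling & $a$\\
\hline
$e^{-4|t|}$ & 1.180 & 0.948 & 0.149\\
$(1-3|t|/2)_+$ & 1.168 & 0.922 & 0.217\\
$e^{-4t^2}$ & 1.136 & 0.920 & 0.259\\
$\cos^2(\pi t/2)$ & 1.117 & 0.917 & 0.288\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

Sampling baselines on the path forces the path weight to be monotone, and this limits how much stationary noise it can remove. After calibration, uniform sampling never improves on IG. Under nonnegative correlations, no sampling distribution removes more than a quarter of the variance. The limit is a ninth if the correlations decrease with distance or the baselines avoid the first quarter of the path. These results concern variance only, and other reasons for weighting the path, such as nonstationary noise, are unaffected.

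One gap remains. For arbitrary sampling distributions and arbitrary nonnegative covariances, we have shown only that the best constant lies in $[3/4,8/9]$. We conjecture that it equals $8/9$.

\end{document}
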